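\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\hangindent=0.55\textwidth \hangafter=0
\noindent
{\small binding neuron, delayed excitatory feedback, interspike interval distribution, scan statistics, determinantal formulas}
\vskip 2\baselineskip

\begin{center}
{\Large\bf BINDING NEURON WITH DELAYED EXCITATORY\\[6pt] FEEDBACK: EXACT OUTPUT STREAM\\[6pt] FOR ANY THRESHOLD AND ANY DELAY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip \baselineskip

\hangindent=\parindent\hangafter=0\noindent
{\small A binding neuron (BN) with threshold $N$ and memory $\tau$ is driven by a Poisson stream of intensity $\lambda$. An excitatory line, which carries at most one impulse, returns output spikes to the input after a delay $\Delta$. The stationary distribution of interspike intervals (ISI) was known exactly for $N=2$ and $\Delta<\tau$. Here it is found for every $N\ge2$ and all positive $\lambda,\tau,\Delta$, in terms of finite sums of determinants of order at most $N$. The distribution has exactly one atom, at $\Delta$. Its density is piecewise an exponential polynomial, always jumps down at $\Delta+\tau$, and has no other discontinuity except possibly at $\Delta$. The mean ISI is obtained in finite form for $N=2$ with any delay and for $N=3$ with $\Delta\le\tau$. For every $N$ and $\Delta$, the output intensity at large $\lambda$ is found up to an exponentially small error.}
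\vskip \baselineskip

\section{Introduction}

A neuron can impose temporal structure on an input which has none. Two mechanisms for this are the firing threshold and the delayed return of the neuron's own spikes. The binding neuron with a feedback line is one of the simplest models containing both. Vidybida \cite{V08} calculated its stationary ISI distribution under Poisson stimulation, for threshold 2 and a delay shorter than the neuron's memory. The distribution turned out to have jumps and a $\delta$-function. Higher thresholds were examined there by Monte Carlo simulation.

As far as we know, the later exact ISI distributions for delayed excitatory feedback retain both restrictions. See \cite{VK09} for the BN, and Shchur and Vidybida \cite{SV}, where the result is extended to a class of threshold-2 models with short delay. For fast inhibitory feedback, Vidybida and Shchur \cite{VS18} reduce the problem at any threshold to the one without feedback. That reduction works because an inhibitory impulse erases the neuron's memory. Without feedback, the ISI distribution of the BN for threshold 2 and its output intensity for threshold 3 are given in \cite{V07}. For a general threshold, the problem without feedback is that of the scan statistic. It has a classical exact solution due to Huntington and Naus \cite{HN}, based on the Karlin--McGregor theorem \cite{KM}, with determinants whose order grows with the length of the interval. See \cite{Yuan} for recent closed forms in special cases.

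Why is excitatory feedback harder at higher thresholds? If $N=2$, an impulse from the line either triggers the neuron or finds it empty, so the past can be discarded when that impulse arrives. If $N\ge3$, it can join as many as $N-2$ stored impulses of random ages. The parts of the ISI before and after its arrival are then dependent.

In this paper we treat that dependence exactly and remove both restrictions. The central step is Theorem \ref{th:fixed}, which expresses the ISI distribution for a given state of the line through $N\times N$ determinants. Theorem \ref{th:main} gives the stationary distribution for all $N\ge2$ and $\Delta>0$. Theorem \ref{th:sing} locates its atom and jumps, and Theorems \ref{th:rate} and \ref{th:mean} concern the output intensity. Throughout, the input is Poisson and the line carries at most one impulse, as in \cite{V08}.

The averaging over the state of the line follows \cite{V08,VS18}. The form of our determinants is borrowed from exactly solvable particle systems. Rows made of successive integrals appear in the work of Sch\"utz \cite{Sch} and Warren \cite{War}, and sums over winding numbers in that of Priezzhev \cite{Pri}. Baik and Liu \cite{BL} obtained multi-time determinantal formulas for the exclusion process on a ring. We use no theorem from these four papers, and prove directly the identities we need.

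\section{Methods}

Fix an integer $N\ge2$ and positive $\lambda,\tau,\Delta$. We write $k=N-1$, $\omega=e^{2\pi\mathrm i/N}$ and $x\vee y=\max(x,y)$. The coefficient of $z^n$ is denoted by $[z^n]$. For $d\in\Z$ and $x\in\R$ put
\begin{equation}\label{hH}
h_d(x)=\begin{cases}x^d/d!,& d\ge0\text{ and }x\ge0,\\ 0,&\text{otherwise},\end{cases}
\qquad
H_d(x;z)=\sum_{m\in\Z}z^m\,h_{d+Nm}(x-m\tau),
\end{equation}
with $h_0(0)=1$. Only the terms with $-d/N\le m\le x/\tau$ contribute, so $H_d$ is a Laurent polynomial in $z$. A shift of $m$ gives
\begin{equation}\label{shift}
H_d(x+\tau;z)=z\,H_{d+N}(x;z).
\end{equation}

\subsection{BN without feedback}

An impulse received at time $x$ is stored during $[x,x+\tau)$. If an arriving impulse finds $k$ stored ones, the neuron fires and becomes empty. Let the neuron be empty at time $0$. Denote by $S^0(t)$ the probability that it does not fire in $(0,t]$, and by $P^0=-dS^0/dt$ the ISI density.

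We describe the memory by a point of
$$
\mathcal A=\{r\in\R^k:\ r_1\le r_2\le\dots\le r_k\le r_1+\tau\}.
$$
Initially $r=\mathbf 0$. After a non-triggering impulse at time $x$, the vector $r$ lists the expiry times of the stored impulses, padded on the left with copies of $x$. It stays unchanged until the next impulse, and in the meantime the number of impulses stored at time $y$ is $\#\{i:r_i>y\}$. Hence the next impulse, arriving at time $y$, triggers the neuron if $y<r_1$. Otherwise it changes $r$ to
$$
\Theta_y r=(r_2\vee y,\dots,r_k\vee y,\ y+\tau)\in\mathcal A .
$$
For functions $F$ on $\mathcal A$ define
$$
(KF)(r)=\int_{r_1}^\infty F(\Theta_x r)\,dx,
\qquad\text{and let}\qquad I_t(r)=\ind\{r_k\le t+\tau\}.
$$
Since $(\Theta_xr)_1\ge x$, the variables in an iterate of $K$ are automatically ordered. Thus $(K^nI_t)(\mathbf0)$ is the volume of the set of arrival times $0<x_1<\dots<x_n\le t$ which cause no firing. The Poisson stream on $(0,t]$ gives density $\lambda^ne^{-\lambda t}$ to each such configuration. Without a firing, a half-open interval of length $\tau$ contains at most $k$ impulses. Therefore
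\begin{equation}\label{S0K}
S^0(t)=e^{-\lambda t}\sum_{n=0}^{n_t}\lambda^n\,(K^nI_t)(\mathbf0),
\qquad n_t=k\,(\lfloor t/\tau\rfloor+1).
\end{equation}

\subsection{Fixed feedback line}

The line works as in \cite{V08}. An output spike enters it if and only if it is empty. After time $\Delta$ that impulse leaves the line and acts on the neuron like any other input. If it triggers the neuron, the resulting spike enters the line. So every ISI begins with an empty neuron and with one impulse in the line, which has a time to live $s\in(0,\Delta]$.

Let $S_s^\Delta(t)$ be the probability that an ISI beginning with time to live $s$ is longer than $t$. Such an ISI is the first firing time of a BN which receives the Poisson stream and one additional impulse at time $s$. In particular,
\begin{equation}\label{before}
S_s^\Delta(t)=S^0(t),\qquad t<s.
\end{equation}
For $t\ge s$, classify the configurations by the numbers $n$ and $l-1$ of Poisson impulses before and after $s$. The additional impulse is described by the operator
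$$
(J_sF)(r)=\ind\{r_1\le s,\ r_k\le s+\tau\}\,F(\Theta_sr).
$$
The first inequality says that this impulse does not trigger the neuron. The second says that the impulses counted so far precede it. As in (\ref{S0K}),
\begin{equation}\label{SsK}
S_s^\Delta(t)=e^{-\lambda t}\sum_{\substack{n\ge0,\ l\ge1\\ n+l\le n_t}}\lambda^{n+l-1}V_{n,l}(s,t),
\qquad V_{n,l}(s,t)=(K^nJ_sK^{l-1}I_t)(\mathbf0).
\end{equation}

\subsection{Derivation outline}

If an ISI begins with time to live $s$ and has length $t$, the next one begins with
\begin{equation}\label{chain}
s'=s-t\quad\text{if }t<s,\qquad s'=\Delta\quad\text{if }t\ge s.
\end{equation}
By the strong Markov property of the Poisson stream, the successive times to live form a Markov chain. If $f$ is its stationary distribution, the stationary ISI has survival function and distribution
\begin{equation}\label{aver}
S^\Delta(t)=\int_{(0,\Delta]}S_s^\Delta(t)\,f(ds),\qquad P^\Delta=-\frac{dS^\Delta}{dt},
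\end{equation}
where the derivative may contain $\delta$-functions.

We first evaluate $K^n$ on a class of determinants. We then show that $J_sK^{l-1}I_t$, after a smoothing, is a coefficient of the difference of two determinants from the same class. This allows the evaluation to be applied a second time, and gives $V_{n,l}$. Finally we find $f$ and use (\ref{aver}).

\section{Main calculation}

\subsection{Iterated transitions}

Below, $\det[v_i]$ is the determinant with rows $v_1,\dots,v_k$, and $|m|=m_1+\dots+m_k$ for $m\in\Z^k$.

\begin{lemma}\label{lem:K}
Let $c\in\R$, and let $R_d:\R\to\mathbb C^k$, $d\in\Z$, be locally bounded Borel functions with the following properties.
\begin{itemize}
\item[(a)] $R_d(x)=0$ in each of three cases: $x>c$; $x=c$ and $d>k$; $x\le c-\tau$ and $d\le0$.
\item[(b)] $R_1$ is constant on $(-\infty,c-\tau]$. For $d\ge2$ and $x\le c$, $R_d(x)=R_d(c)+\int_x^cR_{d-1}(y)\,dy$.
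\end{itemize}
Put $F(r)=\det[R_i(r_i)]$. Then for all $n\ge0$ and $r\in\mathcal A$,
\begin{equation}\label{Kn}
(K^nF)(r)=(-1)^{Nn}\,[z^n]\det\Big[\sum_{m\in\Z}z^mR_{i+Nm-n}(r_i+m\tau)\Big].
\end{equation}
\end{lemma}

\begin{proof}
The sums are finite by (a). By multilinearity, the right side equals
$$
D_n(r)=(-1)^{Nn}\sum_{m\in\Z^k,\ |m|=n}\det[R_{d_i}(y_i)],
\qquad d_i=i+Nm_i-n,\quad y_i=r_i+m_i\tau .
$$

Let $n=0$. If $m\ne0$, there are $i,j$ with $m_i\le-1$ and $m_j\ge1$. Then $d_i<0$ and $y_i\le r_i-\tau\le r_j\le y_j-\tau$. Either $y_j>c$ or $y_i\le c-\tau$, so one of these two rows vanishes by (a). Hence $D_0=F$.

Let $n\ge1$. We must show that $D_n=KD_{n-1}$. Fix $r$, and consider the point $r\vee x=(r_1\vee x,\dots,r_k\vee x)\in\mathcal A$ for $x\ge r_1$. From now on $y_i=(r_i\vee x)+m_i\tau$. Put $E_m(x)=\det[R_{d_i}(y_i)]$, and let $E_{m,i}(x)$ be the same determinant with $d_i$ replaced by $d_i-1$. Only finitely many $m$ give nonzero terms, since we need $|m|=n$ and $r_i+m_i\tau\le c$ for all $i$.

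Take an interval $r_b\le x\le r_{b+1}$, where $1\le b\le k$ and $r_{k+1}=\infty$. On it, $y_i=x+m_i\tau$ for $i\le b$, and the other $y_i$ are constant. We claim that $E_m$ is absolutely continuous there, and that almost everywhere
\begin{equation}\label{Eder}
E_m'=-\sum_{i=1}^bE_{m,i}.
\end{equation}
Order the rows lexicographically by $(m_i,i)$. In this order $d_i$ increases strictly, and $y_i$ does not decrease because $r\vee x\in\mathcal A$. Let $j$ be the last row. The $d_i$ are distinct integers with sum $1+\dots+k+n$, so $d_j>k$. By (a), $E_m=0$ wherever $y_j\ge c$, and all $E_{m,i}$ vanish wherever $y_j>c$. It is therefore enough to consider the part of the interval where $y_j\le c$, and hence all $y_i\le c$.

On that part, a row $i\le b$ with $d_i\ge2$ is absolutely continuous with derivative $-R_{d_i-1}(y_i)$, by (b). Suppose that $i\le b$ and $d_i\le1$. Then $m_i<m_j$. Indeed, otherwise $1\le n\le km_i$, which gives $d_i\ge i+m_i\ge2$. Consequently $y_i=x+m_i\tau\le y_j-\tau\le c-\tau$. There the row $R_{d_i}$ is constant and $R_{d_i-1}=0$, so the same differentiation rule holds. This proves the claim.

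Now sum (\ref{Eder}) over $m$. For $2\le i\le b$, the rows $i-1$ and $i$ of $E_{m,i}$ are
$$
R_{i-1+Nm_{i-1}-n}(x+m_{i-1}\tau)\quad\text{and}\quad R_{i-1+Nm_i-n}(x+m_i\tau).
$$
Exchanging $m_{i-1}$ and $m_i$ exchanges these rows, so $\sum_mE_{m,i}=0$. In $E_{m,1}$ move the first row to the bottom, which gives the sign $(-1)^{k-1}=(-1)^N$. With $m'=(m_2,\dots,m_k,m_1-1)$, the $i$th row becomes
$R_{i+Nm_i'-(n-1)}\big((\Theta_xr)_i+m_i'\tau\big)$
for every $i$, and $|m'|=n-1$. Thus
$$
\frac{d}{dx}D_n(r\vee x)=-D_{n-1}(\Theta_xr)\quad\text{for almost all }x>r_1 .
$$
For $x>c$ we have $D_n(r\vee x)=0$, since some $m_i$ is positive. Integration from $r_1$ to $\infty$ gives $D_n=KD_{n-1}$.
\end{proof}

As a first application take $c=t+\tau$ and $R_d(x)=\big(h_{d-j}(t+\tau-x)\big)_{j=1}^k$. Conditions (a) and (b) hold. The matrix $[R_i(r_i)]$ is triangular, and $F=I_t$. So (\ref{S0K}) becomes
\begin{equation}\label{S0}
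S^0(t)=e^{-\lambda t}\sum_{n=0}^{n_t}(-1)^{Nn}\lambda^n\,[z^n]\det\big[H_{i-j-n}(t+\tau;z)\big]_{i,j=1}^k .
\end{equation}

\subsection{ISI distribution at fixed time to live}

\begin{theorem}\label{th:fixed}
Let $N\ge2$, $0<s\le t$, $n\ge0$ and $l\ge1$. Put $M=\lfloor s/\tau\rfloor+1$ and $q=z/\zeta$. Define a column $\alpha$, a row $\beta$ and a matrix $A$, with indices $1\le i,j\le k$, by
\begin{gather*}
\alpha_i=H_{i-1-n}(s;z),\qquad \beta_j=H_{-j-l}(t+\tau-s;\zeta),\\
A_{ij}=q^M H_{i-j-n-l}(t+\tau;\zeta)+(1-q)\sum_{p\ge1}H_{i-p-n}(s;z)\,H_{p-j-l}(t+\tau-s;\zeta).
\end{gather*}
The sum over $p$ is finite, and the coefficients in (\ref{SsK}) are
\begin{equation}\label{V}
V_{n,l}(s,t)=(-1)^{N(n+l)+1}\,[z^n\zeta^l]\,\det\begin{pmatrix}0&\beta\\ \alpha&A\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
The sum is finite because $H_d(s;z)=0$ for $d<-N\lfloor s/\tau\rfloor$.

\emph{Step 1: smoothing.} Choose a smooth probability density $\varphi$ with compact support in $(0,1)$. For $\eps>0$ and $d\ge0$ put $h^\eps_d(x)=\int h_d(x+\eps y)\varphi(y)\,dy$. For $d<0$ let $h_d^\eps$ be the derivative of $h_0^\eps$ of order $-d$. These smooth functions vanish for $x\le-\eps$ and satisfy
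$$
(h_d^\eps)'=h_{d-1}^\eps,\qquad h_d^\eps(x)=\eps^dh_d^1(x/\eps).
$$
For $x\ge0$ we have $h^\eps_0(x)=1$, and $h_d^\eps(x)=0$ if $d<0$. Also $h_d^\eps(x)\to h_d(x)$ as $\eps\to0$, for every $d$ and every $x$, including $x=0$. Define $H_d^\eps$ by (\ref{hH}) with $h^\eps$ in place of $h$. This sum is locally finite, uniformly in $\eps<\tau$, and it satisfies (\ref{shift}).

For $\eps<\tau$, the rows $\big(h^\eps_{d-j}(t+\tau-x)\big)_{j=1}^k$ satisfy the conditions of Lemma \ref{lem:K} with $c=t+\tau+\eps$. The corresponding function is
$$
I_t^\eps(r)=\det\big[h^\eps_{i-j}(t+\tau-r_i)\big]_{i,j=1}^k .
$$
It equals 1 if $r_k\le t+\tau$, and 0 if $r_k\ge t+\tau+\eps$. In the remaining case let $b=\#\{i:r_i\le t+\tau\}$. The first $b$ rows have ones on the diagonal and zeros to the right of it. So $I_t^\eps(r)$ equals the minor with $i,j>b$. The factors $\eps^{i-j}$ cancel in this minor, leaving values of the functions $h^1_{i-j}$ at points of $(-1,0)$. Hence $I_t^\eps$ is bounded uniformly in $\eps$, and it converges pointwise to $I_t$. By dominated convergence,
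$$
V^\eps_{n,l}:=(K^nJ_sK^{l-1}I_t^\eps)(\mathbf0)\longrightarrow V_{n,l}(s,t).
$$

\emph{Step 2: the impulses after time $s$.} For $\zeta\ne0$ introduce the smooth rows
$$
\Gamma_d(x)=\big(H^\eps_{d-j-l}(t+\tau-x;\zeta)\big)_{j=1}^k .
$$
They satisfy
\begin{equation}\label{Gam}
\Gamma_d'=-\Gamma_{d-1},\qquad \Gamma_{d+N}(x+\tau)=\zeta^{-1}\Gamma_d(x).
\end{equation}
By Lemma \ref{lem:K}, $(K^{l-1}I_t^\eps)(y)=(-1)^{N(l-1)}[\zeta^{l-1}]\det[\Gamma_{i+1}(y_i)]$ for $y\in\mathcal A$. At $y=\Theta_sr$ the last row is $\Gamma_N(s+\tau)=\zeta^{-1}\beta^\eps$, where $\beta^\eps=\Gamma_0(s)$. Moving it to the top, we get
\begin{equation}\label{after}
(K^{l-1}I_t^\eps)(\Theta_sr)=(-1)^{Nl}[\zeta^l]\det\big(\beta^\eps,\Gamma_2(r_2\vee s),\dots,\Gamma_k(r_k\vee s)\big),
\end{equation}
where the rows of the determinant are listed in order.

\emph{Step 3: the impulse from the line.} For $\eta\in\{0,1\}$ and $d\in\Z$ define
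\begin{align}
R^\eta_d(x)={}&\ind\{s<x\le s+\tau\}\,\Gamma_d(x)+\sum_{p\ge1}h_{d-p}(s-x)\,\Gamma_p(s)\notag\\
&-\sum_{p\ge N}h_{d-p}(s+\tau-x)\,\Gamma_p(s+\tau)+\eta\,h_{d-1}(s-x)\,\beta^\eps .\label{Reta}
\end{align}
We check the conditions of Lemma \ref{lem:K} with $c=s+\tau$. All four terms vanish if $x>c$, and also if $x\le s$ and $d\le0$. If $x=c$ and $d\ge N$, the first and third terms cancel and the other two vanish. This is (a). For $x\le s$ we have $R_1^\eta(x)=\Gamma_1(s)+\eta\beta^\eps$. For $d\ge2$, the function $R_d^\eta$ is continuous on $(-\infty,c]$, since at $x=s$ the second term equals $\Gamma_d(s)$ and the fourth is zero. Its derivative on either side of $s$ is $-R^\eta_{d-1}$. This is (b).

Let $F^\eta(r)=\det[R_i^\eta(r_i)]$. The third term of (\ref{Reta}) is absent here, because $i<N$. If $r_k>s+\tau$, then $F^\eta(r)=0$. If $r_1>s$, then $F^\eta(r)$ does not depend on $\eta$. In the remaining case let $b=\#\{i:r_i\le s\}\ge1$. The first $b$ rows are obtained from
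$$
\Gamma_1(s)+\eta\beta^\eps,\ \Gamma_2(s),\ \dots,\ \Gamma_b(s)
$$
by multiplication by the matrix $[h_{i-p}(s-r_i)]_{i,p=1}^b$, which is triangular with unit diagonal. Therefore, in this case,
$$
F^\eta(r)=\det\big(\Gamma_1(s)+\eta\beta^\eps,\Gamma_2(r_2\vee s),\dots,\Gamma_k(r_k\vee s)\big).
$$
Comparison with (\ref{after}) shows that on all of $\mathcal A$,
\begin{equation}\label{diff}
J_sK^{l-1}I_t^\eps=(-1)^{Nl}\,[\zeta^l]\,(F^1-F^0).
\end{equation}

\emph{Step 4: the impulses before time $s$.} The coefficient $[\zeta^l]$ is an integral over $|\zeta|=1$, so it commutes with $K^n$. Apply Lemma \ref{lem:K} to $F^\eta$ at $r=\mathbf0$. The only $m$ with $s<m\tau\le s+\tau$ is $M$. By (\ref{shift}) and (\ref{Gam}), the four terms of (\ref{Reta}) give, in the same order,
\begin{align*}
\sum_mz^mR^\eta_{i+Nm-n}(m\tau)={}&q^M\Gamma_{i-n}(0)+\sum_{p\ge1}H_{i-p-n}(s;z)\,\Gamma_p(s)\\
&-q\sum_{p\ge0}H_{i-p-n}(s;z)\,\Gamma_p(s)+\eta\,\alpha_i\beta^\eps .
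\end{align*}
These are the rows of $A^\eps+(\eta\alpha-q\tilde\alpha)\beta^\eps$. Here $\tilde\alpha_i=H_{i-n}(s;z)$, and $A^\eps$ is $A$ with each $H(\,\cdot\,;\zeta)$ replaced by $H^\eps(\,\cdot\,;\zeta)$. For any column $v$, $\det(A^\eps+v\beta^\eps)=\det A^\eps+\beta^\eps\adj(A^\eps)\,v$. So the determinants for $\eta=1$ and $\eta=0$ differ by
$$
\beta^\eps\adj(A^\eps)\,\alpha=-\det\begin{pmatrix}0&\beta^\eps\\ \alpha&A^\eps\end{pmatrix}.
$$
Together with (\ref{diff}), this proves (\ref{V}) for $V^\eps_{n,l}$, $\beta^\eps$ and $A^\eps$. The right side is a polynomial in finitely many values $h_d^\eps(x)$, taken at points independent of $\eps$. Letting $\eps\to0$ finishes the proof.
\end{proof}

\subsection{Delays distribution}

Until the line delivers its impulse, the firings form a renewal process with interval density $P^0$. Its renewal density is
$$
u=\sum_{j\ge1}(P^0)^{*j},
$$
where $*$ denotes convolution on $[0,\infty)$. This series can be summed. By (\ref{S0}), $e^{\lambda t}P^0(t)$ is a polynomial on each interval $(m\tau,(m+1)\tau)$. Extend it by zero to $t<0$, and let $c_{m,d}$ be the jump of its $d$th derivative at $m\tau$. For each $m$, only finitely many $c_{m,d}$ are nonzero. We have the expansion on the left below, and we define the formal power series in $\xi$ on the right:
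$$
e^{\lambda t}P^0(t)=\sum_{m,d\ge0}c_{m,d}\,h_d(t-m\tau),\qquad
\Pi(\xi,w)=\sum_{m,d\ge0}c_{m,d}\,\xi^mw^{-d-1}.
$$
For $t<\tau$ no impulse is forgotten, so $P^0(t)=\lambda^Nh_k(t)e^{-\lambda t}$ there, and $\Pi(0,w)=(\lambda/w)^N$.

\begin{lemma}\label{lem:f}
The chain (\ref{chain}) has a unique stationary distribution, and converges to it in total variation from any initial state. It is
\begin{equation}\label{f}
f(ds)=a\,\big(\delta(s-\Delta)+u(\Delta-s)\big)\,ds,\qquad a=\Big(1+\int_0^\Delta u(x)\,dx\Big)^{-1}.
\end{equation}
Moreover, with $\Omega=\{0,1,\omega,\dots,\omega^{N-1}\}$,
\begin{equation}\label{u}
u(x)=e^{-\lambda x}\sum_{0\le m\le x/\tau}\ \sum_{\nu\in\Omega}\ \operatorname*{Res}_{w=\lambda\nu}\ e^{w(x-m\tau)}\,[\xi^m]\frac{\Pi(\xi,w)}{1-\Pi(\xi,w)} .
\end{equation}
In particular,
\begin{equation}\label{ushort}
u(x)=\frac\lambda N\sum_{j=0}^{N-1}\omega^j e^{\lambda(\omega^j-1)x},\qquad 0\le x<\tau .
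\end{equation}
\end{lemma}

\begin{proof}
The convolution of $h_d(\cdot-m\tau)$ and $h_{d'}(\cdot-m'\tau)$ is $h_{d+d'+1}(\cdot-(m+m')\tau)$. Also $h_d(x)=\frac1{2\pi\mathrm i}\oint e^{wx}w^{-d-1}dw$ for $x\ge0$. Hence
$$
e^{\lambda x}(P^0)^{*j}(x)=\sum_{0\le m\le x/\tau}\frac1{2\pi\mathrm i}\oint_{|w|=2\lambda}e^{w(x-m\tau)}\,[\xi^m]\Pi(\xi,w)^j\,dw .
$$
For fixed $m$, $[\xi^m]\Pi^j=O(j^m2^{-Nj})$ on this circle, so we may sum over $j$ under the integral. The sum is a rational function of $w$, with poles only at $0$ and at the zeros of $1-(\lambda/w)^N$. This gives (\ref{u}). For $m=0$ the rational function is $\lambda^N/(w^N-\lambda^N)$, which gives (\ref{ushort}).

From any state the chain moves to $\Delta$ with probability at least $e^{-\lambda\Delta}$, since it does so whenever no Poisson impulse comes in $(0,\Delta]$. This is Doeblin's condition, and it gives uniqueness and convergence. After one step from the probability measure (\ref{f}), the distribution on $(0,\Delta)$ has density
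$$
a\,(P^0+u*P^0)(\Delta-s)=a\,u(\Delta-s),
$$
which is the balance equation of \cite[Eq.~(11)]{VS18}. Total mass is conserved, so the atom at $\Delta$ is unchanged as well.
\end{proof}

\subsection{ISIs distribution}

\begin{theorem}\label{th:main}
For every $N\ge2$ and all $\lambda,\tau,\Delta>0$, the stationary ISI distribution is $P^\Delta=-dS^\Delta/dt$, where
\begin{equation}\label{main}
S^\Delta(t)=a\,S^\Delta_\Delta(t)+a\int_0^\Delta S^\Delta_s(t)\,u(\Delta-s)\,ds .
\end{equation}
Here $a$ and $u$ are given by (\ref{f}) and (\ref{u}). For $t<s$, $S_s^\Delta(t)$ is given by (\ref{S0}). For $t\ge s$,
$$
S_s^\Delta(t)=-e^{-\lambda t}\sum_{\substack{n\ge0,\ l\ge1\\ n+l\le n_t}}(-1)^{N(n+l)}\lambda^{n+l-1}\,[z^n\zeta^l]\det\begin{pmatrix}0&\beta\\ \alpha&A\end{pmatrix},
$$
with $\alpha,\beta,A$ as in Theorem \ref{th:fixed}. On each interval of $(0,\infty)$ which contains no point of $\tau\Z\cup(\Delta+\tau\Z)$,
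\begin{equation}\label{expoly}
P^\Delta(t)=\sum_{\nu\in\Omega}Q_\nu(t)\,e^{-\lambda\nu t}.
\end{equation}
The $Q_\nu$ are polynomials, which depend on the interval and are obtained from (\ref{main}) by finitely many elementary operations.
\end{theorem}

\begin{proof}
The formulas follow from (\ref{before}), (\ref{SsK}), (\ref{aver}), Theorem \ref{th:fixed} and Lemma \ref{lem:f}. To prove (\ref{expoly}), cut the $(s,t)$ plane along the lines on which $s$, $t$, $t-s$ or $\Delta-s$ belongs to $\tau\Z$. On each cell $e^{\lambda t}S_s^\Delta(t)$ is a polynomial in $s$ and $t$, by (\ref{S0}) and (\ref{V}). By (\ref{u}), $u(\Delta-s)$ is there a combination of the functions $e^{\lambda(1-\nu)s}$, $\nu\in\Omega$, with polynomial coefficients.

When $t$ stays in an interval of the stated kind, the cut points in the variable $s$ keep their order. The integral in (\ref{main}) therefore splits into finitely many integrals of exponential polynomials, whose limits are constant or of the form $t-m\tau$. Thus $S^\Delta$, and with it $P^\Delta$, has the form (\ref{expoly}).
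\end{proof}

The analytic expression for $P^\Delta$ may change at infinitely many points. Only two of them can be discontinuities. Let $\pi_j$ be the probability that a BN without feedback, empty at time 0, has not fired by time $\Delta$ and stores exactly $j$ impulses at that time.

\begin{theorem}\label{th:sing}
For every $N\ge2$ and all $\lambda,\tau,\Delta>0$,
$$
P^\Delta(t)=a\,\pi_k\,\delta(t-\Delta)+P^{\Delta r}(t),\qquad \pi_k=P^0(\Delta)/\lambda>0 .
$$
The function $P^{\Delta r}$ is continuous on $(0,\infty)\setminus\{\Delta,\Delta+\tau\}$. Its jump at $\Delta+\tau$ is strictly negative. Its jump at $\Delta$ equals $a\lambda(\pi_{k-1}-\pi_k)$, which for $\Delta\le\tau$ has the sign of $N-1-\lambda\Delta$.
\end{theorem}

\begin{proof}
Consider an ISI beginning with time to live $s$. Let $B_s(t)$ be the event that the neuron has not fired by time $t$ and stores $k$ impulses at that time. Firings triggered by Poisson impulses have density $p_s(t)=\lambda\Pr B_s(t)$. The same relation without feedback shows that the line triggers the neuron at time $s$ with probability $P^0(s)/\lambda$, as observed in \cite{V08}. Averaging with (\ref{f}) gives the stated atom, and
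\begin{equation}\label{reg}
P^{\Delta r}(t)=a\,p_\Delta(t)+a\int_0^\Delta p_s(t)\,u(\Delta-s)\,ds+\frac a\lambda\,P^0(t)\,u(\Delta-t)\,\ind\{t<\Delta\}.
\end{equation}
We have $\pi_k>0$, because the input on $(0,\Delta]$ may consist of exactly $k$ impulses, all later than $\Delta-\tau$.

Fix $t\notin\{s,s+\tau\}$. Almost surely no impulse arrives or expires in some neighbourhood of $t$, so the indicator of $B_s$ is constant there. Hence $p_s$ is continuous at $t$, and $0\le p_s\le\lambda$. In the same way $P^0$ is continuous, with $P^0(0)=0$. Then $u=P^0+u*P^0$ is continuous, with $u(0)=0$. So the third term in (\ref{reg}) is continuous, and the second is continuous by dominated convergence. All jumps come from $a\,p_\Delta$.

The impulse from the line raises the number of stored impulses by one. Therefore $p_\Delta(\Delta-0)=\lambda\pi_k$ and $p_\Delta(\Delta+0)=\lambda\pi_{k-1}$. For $\Delta\le\tau$ and $j\le k$ we have $\pi_j=e^{-\lambda\Delta}(\lambda\Delta)^j/j!$, which gives the sign. Just after this impulse expires, a neuron which has not fired stores at most $k-1$ impulses, so $p_\Delta(\Delta+\tau+0)=0$. On the other hand $p_\Delta(\Delta+\tau-0)>0$. Indeed, with positive probability there is no Poisson impulse before $\Delta$, and there are exactly $k-1$ of them in $(\Delta,\Delta+\tau)$.
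\end{proof}

\subsection{Output intensity}

The mean ISI is $W^\Delta=\int_0^\infty S^\Delta(t)\,dt$, and the output intensity is $\lambda_o^\Delta=1/W^\Delta$. An open interval of length $\tau$ which contains $N$ Poisson impulses must contain a firing. Hence
$$
S^\Delta(j\tau)\le\theta^j,\qquad \theta=e^{-\lambda\tau}\sum_{d=0}^{k}\frac{(\lambda\tau)^d}{d!}<1 .
$$
By Theorem \ref{th:main}, the integral of $S^\Delta$ over $[0,j\tau]$ is elementary, and it differs from $W^\Delta$ by at most $\tau\theta^j/(1-\theta)$.

For further results it is convenient to use cycles. A cycle begins at time 0 with an empty neuron and $s=\Delta$. It ends at the first firing time $L\ge\Delta$. Let $Z$ be the number of ISIs in it. The expected occupation measure of their initial times to live is $(\delta(s-\Delta)+u(\Delta-s))\,ds=f(ds)/a$. Conditioning on the beginning of each ISI, we obtain
\begin{equation}\label{cycle}
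\E Z=1/a,\qquad W^\Delta=a\,\E L .
\end{equation}

\begin{theorem}\label{th:rate}
Fix $N\ge2$ and $\tau,\Delta>0$. There is $\gamma>0$ such that, as $\lambda\to\infty$,
\begin{equation}\label{rate}
\lambda_o^\Delta=\frac\lambda N+\frac{2\lambda}{N\,(2\lambda\Delta+N-1)}+O(e^{-\gamma\lambda}).
\end{equation}
In particular, $\lambda_o^\Delta-\lambda/N\to1/(N\Delta)$.
\end{theorem}

\begin{proof}
Let $X$ be the number of Poisson impulses in $(0,\Delta)$. Choose $\rho\in\{0,\dots,N-1\}$ so that $N$ divides $X+1+\rho$. A neuron which never forgets would have $Z^*=(X+1+\rho)/N$ ISIs in its cycle. That cycle would end at the time $L^*$ of the $\rho$th Poisson impulse after $\Delta$, with $L^*=\Delta$ if $\rho=0$. Since $\E\,\omega^{jX}=e^{\lambda\Delta(\omega^j-1)}$, the residue of $X$ modulo $N$ is uniform up to an exponentially small error. Up to such errors, then,
$$
\E\rho=\frac{N-1}2,\qquad \E Z^*=\frac{2\lambda\Delta+N+1}{2N},\qquad \E L^*=\Delta+\frac{N-1}{2\lambda}.
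$$

Suppose that each interval $(j\tau/2,(j+1)\tau/2)$, $0\le j\le2\Delta/\tau+1$, contains at least $N$ Poisson impulses. This fails with exponentially small probability. When it holds, every ISI which begins before $\Delta$ is shorter than $\tau$. Nothing is then forgotten during the cycle, and $(Z,L)=(Z^*,L^*)$.

We have $Z,Z^*\le X+1$ and $\Pr\{L>\Delta+j\tau\}\le\theta^j$. Also $L^*-\Delta$ is at most a sum of $N-1$ exponential variables of rate $\lambda$. So all four variables have second moments $O(\lambda^2)$. By the Cauchy--Schwarz inequality, $\E Z-\E Z^*$ and $\E L-\E L^*$ are exponentially small. It remains to substitute into $\lambda_o^\Delta=\E Z/\E L$.
\end{proof}

For the two lowest thresholds the mean has a finite form. The corresponding means without feedback were found in \cite{V07}.

\begin{theorem}\label{th:mean}
(i) For $N=2$ and any $\Delta>0$,
$$
W^\Delta=a\left(\Delta+\frac{1-u(\Delta)/\lambda}{\lambda\,(1-e^{-\lambda\tau})}\right).
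$$
(ii) For $N=3$ and $\Delta\le\tau$, in time units with $\lambda=1$,
$$
W^\Delta=a\left(\Delta+\frac{e^\tau G(\Delta)\,Y(\tau)+\int_0^\Delta G(\Delta-x)\,Y(x)\,dx}{Y(0)-Y(\tau)}\right),
$$
where
\begin{gather*}
G(x)=\tfrac13+\tfrac23e^{-3x/2}\cos\tfrac{\sqrt3\,x}{2},\qquad \kappa^2=\tfrac14-e^{-\tau},\\
Y(x)=e^{-x/2}\left(\cosh\big(\kappa(x-\tfrac\tau2)\big)+\big(e^{-\tau/2}-\tfrac12\big)\frac{\sinh\big(\kappa(x-\frac\tau2)\big)}{\kappa}\right).
\end{gather*}
Here $\kappa$ may be imaginary, and at $\kappa=0$ the limit is taken.
\end{theorem}

\begin{proof}
By (\ref{cycle}) it is enough to find $\E L-\Delta$.

(i) Decompose according to the last firing before $\Delta$. The line triggers the neuron with probability $(P^0+u*P^0)(\Delta)/\lambda=u(\Delta)/\lambda$. Otherwise its impulse enters an empty neuron, which then fires at the end of the first input interval shorter than $\tau$. By Wald's identity this takes mean time $1/(\lambda(1-e^{-\lambda\tau}))$.

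(ii) Let $\mu(x)$ be the mean time to firing when the line is empty and the neuron stores one impulse with remaining lifetime $x\in[0,\tau]$. It is bounded by $\tau/(1-\theta)$. With two stored impulses of remaining lifetimes $x$ and $\tau$, the mean time is $\mu_2(x)=1-e^{-x}+e^{-x}\mu(\tau-x)$. Conditioning on the first arrival or expiry gives
$$
\mu(x)=1-e^{-x}+\int_0^xe^{-v}\mu_2(x-v)\,dv+e^{-x}\mu(0),\qquad \mu(0)=1+\mu(\tau).
$$
So $\mu$ is continuously differentiable, and
$$
\mu'(x)=2-e^{-x}-\mu(x)+e^{-x}\mu(\tau-x).
$$
A particular solution is $1-e^{\tau-x}$. Write a solution of the homogeneous equation as $e^{-x/2}(y_++y_-)(x-\tau/2)$, with $y_+$ even and $y_-$ odd. The equation becomes
$$
y_-'=(e^{-\tau/2}-\tfrac12)\,y_+,\qquad y_+'=-(e^{-\tau/2}+\tfrac12)\,y_-,\qquad y_-(0)=0 .
$$
Thus the homogeneous solutions are the multiples of $Y$, and $\mu(x)=1-e^{\tau-x}+CY(x)$. The condition $\mu(0)=1+\mu(\tau)$ reads $C\,(Y(0)-Y(\tau))=e^\tau$. In particular $Y(0)\ne Y(\tau)$.

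Since $\Delta\le\tau$, nothing is forgotten before time $\Delta$. So the neuron is empty at a time $x<\Delta$ exactly when the Poisson count is divisible by 3, which has probability $G(x)$. The impulse from the line finds the neuron empty with probability $G(\Delta)$. It finds a single impulse, of age $x$, with density $G(\Delta-x)e^{-x}$. Otherwise it triggers the neuron. Hence
$$
\E L-\Delta=G(\Delta)\,\mu(\tau)+\int_0^\Delta G(\Delta-x)\,e^{-x}\mu_2(\tau-x)\,dx .
$$
Finally, $\mu(\tau)=CY(\tau)$ and $e^{-x}\mu_2(\tau-x)=Ce^{-\tau}Y(x)$.
\end{proof}

\section{Checks in particular cases}

For $N=2$ the determinant in (\ref{V}) is $-\alpha_1\beta_1$, and
$$
V_{n,l}(s,t)=h_n(s-n\tau)\,h_{l-1}\big(t-s-(l-1)\tau\big).
$$
The matrix $A$ drops out, and the parts of the ISI before and after $s$ separate. If $s<\tau$, only $n=0$ remains. Then $S_s^\Delta(t)$ equals $e^{-\lambda t}$ for $s\le t\le s+\tau$, and $e^{-\lambda(s+\tau)}S^0(t-s-\tau)$ for larger $t$. Also (\ref{ushort}) gives $u(x)=\frac\lambda2(1-e^{-2\lambda x})$. These agree with Eqs.~(5), (6) and (15) of \cite{V08}, so for $\Delta<\tau$ Theorem \ref{th:main} reduces to the distribution found there. Theorems \ref{th:mean}(i) and \ref{th:rate} recover Eqs.~(24) and (25) of that paper.

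For a case outside both earlier restrictions, take $N=3$, $\tau\le s\le t<2\tau$, $n=3$ and $l=1$. Put $\sigma=s-\tau$ and $v=t-s$. Then
$$
\alpha=z\begin{pmatrix}1\\ \sigma\end{pmatrix},\qquad \beta=\zeta\,(v,\ 1),\qquad
[z^2\zeta^0]A=\begin{pmatrix}\sigma v+\sigma^2/2&\sigma\\ \sigma^2v/2+\sigma^3/6&\sigma^2/2\end{pmatrix},
$$
and (\ref{V}) gives $V_{3,1}=\sigma^3/3$. Directly, three Poisson impulses followed by the impulse at $s$ cause no firing when $0<x_1<x_2\le\sigma$ and $x_1+\tau\le x_3<s$. The volume of this set is $\int_0^\sigma(\sigma-x_1)^2dx_1=\sigma^3/3$, as it should be.

\section{Conclusions and discussion}

The stationary ISI distribution of a Poisson-driven BN with a one-impulse excitatory line has been obtained for every threshold $N\ge2$ and every delay. The order of the determinants involved is set by the threshold alone, however long the ISI or the delay may be. Since the rule (\ref{chain}) is deterministic, the functions $f$ and $S_s^\Delta$ also determine the joint distribution of any number of consecutive ISIs.

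The peculiarities found in \cite{V08} persist at all thresholds and delays. The position of the only atom is the delay, and the distance from it to the last jump is the memory time $\tau$. For $\Delta\le\tau$, the jump at $\Delta$ changes direction when the mean number of inputs per delay passes $N-1$. Under strong stimulation the line supplies about one additional impulse per time $\Delta$, and each spike uses $N$ impulses. This accounts for the limit $1/(N\Delta)$ in Theorem \ref{th:rate}.

Outside the cases of Theorem \ref{th:mean}, we have the mean ISI only as a geometrically convergent series of elementary terms. Non-Poisson input and lines carrying several impulses have not been considered.

\end{document}
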